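\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\mb}[1]{{\mathbf #1}}
\newcommand{\bb}[1]{{\mathbb #1}}

\title[Logarithmic Sobolev for Zero Range: A Short Proof]{A Short Proof of the
Logarithmic Sobolev Inequality for the Inhomogeneous Zero Range Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Jankowski's theorem that the inhomogeneous
nearest neighbour zero range process on a cube of side $N$ has
logarithmic Sobolev constant at most $CN^2$, for any number of
particles. The rates are assumed to be Lipschitz, increasing over a
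fixed number of steps, and bounded below by a linear function, all
uniformly in the site. The additional local limit hypothesis of the
original theorem is not needed. The proof reduces the inequality to the
case of one particle, by means of a maximum principle and a single
coarse-graining step.
\end{abstract}

\maketitle

\section{Introduction}

A reversible Markov process with invariant measure $\mu$ and Dirichlet
form $D$ satisfies a logarithmic Sobolev inequality if the entropy of
every $f\geq0$ obeys
\[
H(f|\mu)\leq C_{\mathrm{LS}}\,D(\sqrt f).
\]
Such a bound gives both a spectral gap and exponential decay of entropy.
For a conservative particle system in a cube of side $N$, the estimate
needed in the study of hydrodynamic fluctuations is
$C_{\mathrm{LS}}\leq CN^2$, with $C$ independent of the number of
particles.

In the inhomogeneous zero range process, a site $x$ holding $k$
particles sends one of them to each of its neighbours at rate $c_x(k)$,
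where $c_x(0)=0$. We assume that there are positive constants
$a_0,a_1,a_2$ and an integer $k_0\geq1$ such that, for all $x$ and all
$k\geq0$,
\begin{align*}
&\mathrm{(LG)} && |c_x(k+1)-c_x(k)|\leq a_1,\\
&\mathrm{(M)} && c_x(k+k_0)-c_x(k)\geq a_2,\\
&\mathrm{(P)} && c_x(k)\geq a_0k.
\end{align*}
The rates need not be monotone when $k_0>1$.

For rates which do not depend on $x$, Landim, Sethuraman and Varadhan
\cite{lsv} found a spectral gap of order $N^{-2}$, and Dai Pra and Posta
\cite{dpp1,dpp2} proved that $C_{\mathrm{LS}}\leq CN^2$. Jankowski
\cite{j} extended the latter result to inhomogeneous rates under a
further hypothesis (E), a two-sided local limit bound for the grand
canonical measures in each fixed volume. (Condition (P) is a standing
property of the rates in \cite{j}; see Remark \ref{rem:P}.) These proofs
of the logarithmic Sobolev inequality run two inductions on the volume.
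They rely on the spectral gap, on Hardy-type criteria for birth and
death chains, on stochastic domination, on Edgeworth expansions, and on
long covariance estimates for several ranges of the density.

Shorter arguments have since been found for related inequalities, when
the increments $c_x(k+1)-c_x(k)$ are uniformly positive and bounded.
Hermon and Salez \cite{hs2}, and then Caputo, M\"unch and Salez
\cite{cms}, proved the entropy dissipation inequality on the complete
graph. Salez, Tikhomirov and Youssef \cite{sty} deduced from \cite{hs2}
a logarithmic Sobolev inequality on any graph, with an extra factor
logarithmic in the numbers of sites and of particles. These results do
not cover non-monotone rates, and they do not give the bound $CN^2$.

In this article we prove that bound under (LG), (M) and (P), without
(E). We do so through an inequality which makes no reference to the
geometry: the entropy of the system is at most a constant times the sum
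of the entropies of the individual particles, each conditioned on all
the others. This inequality passes easily to block variables, so one
coarse-graining step replaces both inductions, and the cube enters only
through the random walk of one particle. We use no earlier result on the
zero range process. The outside tools are three textbook properties of
entropy and Lyapunov's central limit theorem.

Several ideas are borrowed. Bounding the Lipschitz constant of the
logarithm of an extremal function, as we do in Section \ref{sec:incr},
is the method of \cite{cms}, which builds on work of M\"unch; see also
\cite{cs}. Passing to blocks of a large fixed size, whose sums have a
strictly log-concave law, is the two-scale scheme of Grunewald, Otto,
Villani and Westdickenberg \cite{govw} for continuous spins.
Log-concavity of high convolutions of finitely supported laws goes back
to Odlyzko and Richmond \cite{or}. The comparison with increasing rates
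in Lemma \ref{lem:small} is a variant of \cite[Lemma 3.3]{cdpp}, and the
splitting into a convexity term and a covariance in Lemma
\ref{lem:block} follows \cite{dpp1} and \cite[Section 3.1]{cp}. Finally,
our main inequality is a fixed particle number analogue of Wu's
inequality for Poisson measures \cite{wu}. Related bounds for strongly
log-concave and ultra-log-concave measures are in \cite{cgm,cw}, and a
reduction to one particle for the spectral gap is in \cite{hs1}.

\section{Notation and Main Results}

We write $\mu[f]$ for the mean, $\mu[f;g]$ for the covariance, and
$H(f|\mu)=\mu[f\log f]-\mu[f]\log\mu[f]$ for the entropy. The function
\[
\Phi(v,w)=v\log(v/w)-v+w,\qquad v,w>0,
\]
is nonnegative, jointly convex and homogeneous of degree one. For $f>0$,
\begin{equation}\label{entmin}
H(f|\mu)=\min_{w>0}\mu[\Phi(f,w)],
\end{equation}
with the minimum attained at $w=\mu[f]$. We put $A=a_1/a_0$. The letter
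$C$ denotes a positive constant which depends only on $a_0,a_1,a_2,k_0$
and may change from line to line.

\medskip
\noindent\textbf{Canonical Measures.} For a nonempty finite set
$\Lambda$, let $\mc X_{\Lambda,r}$ be the set of configurations
$\eta\in\{0,1,\ldots\}^\Lambda$ with $\sum_x\eta_x=r$. With
$c_x(k)!=c_x(1)\cdots c_x(k)$ and $c_x(0)!=1$, the canonical measure on
$\mc X_{\Lambda,r}$ is
\[
\nu_{\Lambda,r}(\eta)=\frac1{Z_\Lambda(r)}\prod_{x\in\Lambda}\frac1{c_x(\eta_x)!},
\]
where $Z_\Lambda(r)$ is the normalizing constant. We define the
\emph{block rate} of $\Lambda$ by $c_\Lambda(0)=0$ and
$c_\Lambda(r)=Z_\Lambda(r-1)/Z_\Lambda(r)$, so that
$Z_\Lambda(r)=1/c_\Lambda(r)!$. Let $\delta_x$ be the configuration with
a single particle, at $x$. For $r\geq1$ and any function $F$, the
definitions give
\begin{equation}\label{shift}
\nu_{\Lambda,r}[c_x(\eta_x)F(\eta)]
=c_\Lambda(r)\,\nu_{\Lambda,r-1}[F(\xi+\delta_x)],
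\end{equation}
where $\xi$ denotes the configuration of $r-1$ particles. Here and
below, a term with a factor $c_x(0)$ is zero. Since
$a_0k\leq c_x(k)\leq a_1k$, taking $F=1$ and summing over $x$ yields
\begin{equation}\label{size}
a_0r\leq|\Lambda|\,c_\Lambda(r)\leq a_1r.
\end{equation}

\medskip
\noindent\textbf{Nearest Neighbour Dynamics.} Let
$\nabla_{x,y}f(\eta)=f(\eta-\delta_x+\delta_y)-f(\eta)$. For a cube
$\Lambda\subset\bb Z^d$, the Dirichlet form of the process is
\[
D_{\Lambda,r}(f)=\frac12\sum_{x\sim y}
\nu_{\Lambda,r}\big[c_x(\eta_x)(\nabla_{x,y}f)^2\big],
\]
the sum being over ordered pairs of neighbours in $\Lambda$. The
following is \cite[Theorem 2.1]{j} with hypothesis (E) removed.

\begin{thm}\label{thm:lsi}
Assume (LG), (M) and (P). There is a constant $C$, depending only on
$a_0,a_1,a_2,k_0$, such that for every cube $\Lambda\subset\bb Z^d$ with
$N^d$ sites, every $r$ and every $f\geq0$,
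\[
H(f|\nu_{\Lambda,r})\leq CN^2D_{\Lambda,r}(\sqrt f).
\]
\end{thm}

\begin{rem}\label{rem:P}
In \cite[Section 2]{j}, (P) is stated as a consequence of (LG) and (M)
and is used throughout. It does follow if $k_0=1$, or if there are
finitely many different rate functions, but not in general: take
$c_x(1)=1/(1+|x|)$ and $c_x(k)=k$ for $k\geq2$. We therefore list it
separately.

Nothing is lost by this, since under (LG) and (M) the conclusion of the
theorem implies (P). Indeed, take a cube of side $2$ containing $x$, let
$r=k\geq1$ and $p=\nu_{\Lambda,k}(k\delta_x)$, and let $f$ be the
indicator of $\{\eta\neq k\delta_x\}$. The theorem reads
\[
(1-p)\log\frac1{1-p}\leq 4Cd\,p\,c_x(k).
\]
By \eqref{shift}, $p\,c_x(k)\leq a_1(1-p)$, so that
$1-p\geq e^{-4Cda_1}$. The left side is also at least $p(1-p)$. Hence
$c_x(k)\geq e^{-4Cda_1}/(4Cd)$, which together with (M) gives (P).
\end{rem}

\noindent\textbf{Reduction to One Particle.} For $r\geq1$ and positive
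functions $f$ on $\mc X_{\Lambda,r}$ and $g$ on $\mc X_{\Lambda,r-1}$,
define
\[
\mc E_{\Lambda,r}(f,g)=\sum_{x\in\Lambda}
\nu_{\Lambda,r}\big[c_x(\eta_x)\,\Phi\big(f(\eta),g(\eta-\delta_x)\big)\big].
\]

\begin{thm}\label{thm:fact}
Assume (LG), (M) and (P). There is a constant $K$, depending only on
$a_0,a_1,a_2,k_0$, such that for every finite set $\Lambda$, every
$r\geq1$ and all positive $f$ and $g$,
\begin{equation}\label{fact}
H(f|\nu_{\Lambda,r})\leq K\,\mc E_{\Lambda,r}(f,g).
\end{equation}
\end{thm}

One step of the proof is by compactness, so we do not obtain an explicit
value of $K$.

\section{Outline of Proof}

We first derive Theorem \ref{thm:lsi} from Theorem \ref{thm:fact}. Let
$u$ be the uniform probability on $\Lambda$, and for
$\xi\in\mc X_{\Lambda,r-1}$ put $f_\xi(x)=f(\xi+\delta_x)$. By
\eqref{shift} and \eqref{entmin}, the best choice of $g$ in \eqref{fact}
is $g(\xi)=u[f_\xi]$, and
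\begin{equation}\label{best}
\mc E_{\Lambda,r}(f):=\min_g\mc E_{\Lambda,r}(f,g)
=|\Lambda|\,c_\Lambda(r)\,\nu_{\Lambda,r-1}\big[H(f_\xi|u)\big].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lsi}]
We may assume $r\geq1$ and, by continuity, $f>0$. For one particle in
the cube, and $h\geq0$,
\begin{equation}\label{onepart}
H(h|u)\leq\frac{N^2}{|\Lambda|}\sum_{x\sim y}
\big(\sqrt{h(y)}-\sqrt{h(x)}\big)^2.
\end{equation}
To check this classical bound, let $d=1$ and $h=v^2$, with $v\geq0$ and
$u[h]=1$. From $\log h\leq h-1$ we get
\begin{align*}
H(h|u)\leq u[h;h]
&=\frac1{2N^2}\sum_{x,y}(v(x)-v(y))^2(v(x)+v(y))^2\\
&\leq2\max_{x,y}(v(x)-v(y))^2\leq N\sum_{x\sim y}(v(x)-v(y))^2.
\end{align*}
The case $d>1$ follows by tensorization, \eqref{tensor} below. Now apply
\eqref{onepart} to $h=f_\xi$ in \eqref{best}, and use \eqref{shift}:
\begin{align*}
H(f|\nu_{\Lambda,r})
&\leq KN^2c_\Lambda(r)\sum_{x\sim y}\nu_{\Lambda,r-1}
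\Big[\Big(\sqrt{f_\xi(y)}-\sqrt{f_\xi(x)}\Big)^2\Big]\\
&=2KN^2D_{\Lambda,r}(\sqrt f).\qedhere
\end{align*}
\end{proof}

\begin{rem}
Other one-particle inequalities can be inserted in \eqref{best} in the
same way. Thus, under (LG), (M) and (P), the logarithmic Sobolev
constant of the process on any finite connected graph is at most $K$
times that of the random walk which crosses each edge at rate one.
Similarly, $H(h|u)\leq u[h;\log h]$ gives the entropy dissipation
inequality on the complete graph,
\[
H(f|\nu_{\Lambda,r})\leq\frac K{2|\Lambda|}\sum_{x,y\in\Lambda}
\nu_{\Lambda,r}\big[c_x(\eta_x)\,\nabla_{x,y}f\,\nabla_{x,y}\log f\big].
\]
This includes the rates $c_x=\lambda_xc$, with $\lambda_x$ bounded above
and away from zero, for which the bound was conjectured in
\cite[(1.10)]{cp}.
\end{rem}

The rest of the paper proves Theorem \ref{thm:fact}. In Section
\ref{sec:prelim} we show that the block rate of a large set is strictly
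increasing, even if the $c_x$ are not. In Section \ref{sec:incr} we
prove \eqref{fact} for uniformly increasing rates. This result is then
used twice. In Section \ref{sec:part} it gives \eqref{fact} in a bounded
volume, by perturbation. In Section \ref{sec:vol} we cut $\Lambda$ into
blocks of a fixed size, and apply it to the numbers of particles in the
blocks.

\section{Preliminary Results}\label{sec:prelim}

We use three standard facts about entropy on a finite probability space;
see, for example, \cite[Chapter 5]{led}. The first two are the chain
rule for a $\sigma$-field $\mc G$, and the entropy inequality for a real
function $G$:
\begin{align}
H(f|\mu)&=\mu\big[H(f|\mu(\cdot|\mc G))\big]
+H\big(\mu[f|\mc G]\,\big|\,\mu\big),\label{chain}\\
\mu[fG]&\leq H(f|\mu)+\mu[f]\log\mu[e^G].\label{entineq}
\end{align}
The third is tensorization: if $\mu=\bigotimes_i\mu_i$, then
\begin{equation}\label{tensor}
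H(f|\mu)\leq\sum_i\mu\big[H(f|\mu_i)\big],
\end{equation}
where $H(f|\mu_i)$ is computed with the other coordinates fixed.

\begin{prop}\label{prop:blockrate}
Assume (LG), (M) and (P). There is an integer $\ell$, depending only on
$a_0,a_1,a_2,k_0$, such that for every finite set $B$ with
$|B|\geq\ell$ and every $m\geq0$,
\[
c_B(m+1)-c_B(m)\geq\frac{a_0}{\ell\,|B|}.
\]
\end{prop}

\begin{proof}
By \eqref{size}, the case $m=0$ is immediate, and it is enough to find
$\ell$ such that
\[
Q:=m\Big(\frac{c_B(m+1)}{c_B(m)}-1\Big)\geq\frac1\ell
\qquad\text{whenever }|B|\geq\ell,\ m\geq1.
\]
If there is none, then there is a sequence of sets $B$, of rates
satisfying the assumptions, and of integers $m\geq1$, along which
$|B|\to\infty$ and $\limsup Q\leq0$. After passing to a subsequence,
either $m$ is fixed or $m\to\infty$. We rule out both cases.

\medskip
\noindent\textbf{Case 1: $m$ is fixed.} Taking $F=\eta_x/c_x(\eta_x)$ in
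\eqref{shift} and summing over $x$, we find
\[
\frac m{c_B(m)}=\nu_{B,m-1}\Big[\sum_{x\in B}\frac{\xi_x+1}{c_x(\xi_x+1)}\Big].
\]
Fewer than $m$ sites are occupied, so the right side is within $m/a_0$
of $\sum_x1/c_x(1)$, a sum which tends to infinity. The same holds with
$m+1$ in place of $m$. Thus $c_B(m+1)/c_B(m)\to(m+1)/m$, and $Q\to1$.

\medskip
\noindent\textbf{Case 2: $m\to\infty$.} For $\varphi>0$, let $\mu$ be
the grand canonical measure, under which the $\eta_x$, $x\in B$, are
independent and $\mu(\eta_x=k)$ is proportional to $\varphi^k/c_x(k)!$.
Put $Y=c_x(\eta_x)-\varphi$. Since
$c_x(k)\mu(\eta_x=k)=\varphi\,\mu(\eta_x=k-1)$, we have
\begin{equation}\label{parts}
\mu[YF(\eta_x)]=\varphi\,\mu[F(\eta_x+1)-F(\eta_x)]
\end{equation}
for every $F$ of polynomial growth. In particular $\mu[Y]=0$, so
$\varphi/a_1\leq\mu[\eta_x]\leq\varphi/a_0$. We choose $\varphi$ so that
$R=\sum_x\eta_x$ has mean $m$. Then $a_0m\leq\varphi|B|\leq a_1m$.

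Taking $F$ in \eqref{parts} to be $Y$, $Y|Y|$ and $\eta_x$ in turn, and
using (LG), we obtain
\[
\mu[Y^2]\leq a_1\varphi,\qquad
\mu[|Y|^3]\leq C(\varphi+\varphi^{3/2}),\qquad
\mu[Y;\eta_x]=\varphi.
\]
The first and last of these give $\mu[\eta_x;\eta_x]\geq\varphi/a_1$ by
Cauchy--Schwarz. In the other direction, (LG) and (M) imply
$|k-j|\leq C\{|c_x(k)-c_x(j)|+\mb 1_{k\neq j}\}$. We apply this to two
independent copies of $\eta_x$, which differ with probability at most
$2\mu[\eta_x]\leq C\varphi$. By Jensen's inequality,
\[
\mu\big[|\eta_x-\mu[\eta_x]|^q\big]\leq C\big(\mu[|Y|^q]+\varphi\big),
\qquad q=2,3.
\]
Consequently $\sigma^2=\mu[R;R]$ lies between $m/C$ and $Cm$, and
\[
\sigma^{-3}\sum_{x\in B}\mu\big[|\eta_x-\mu[\eta_x]|^3\big]
\leq C\big(m^{-1/2}+|B|^{-1/2}\big)\longrightarrow0.
\]
By Lyapunov's theorem, $\psi(s)=\mu[e^{is(R-m)/\sigma}]$ converges to
$e^{-s^2/2}$ for every $s$.

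To dominate $\psi$, let $\chi=\mu[e^{it\eta_x}]$ and take
$F(k)=e^{itk}-\chi$ in \eqref{parts}. Cauchy--Schwarz gives
$\varphi^2|e^{it}-1|^2|\chi|^2\leq a_1\varphi(1-|\chi|^2)$, that is,
\[
|\chi|^2\leq\big(1+\varphi|e^{it}-1|^2/a_1\big)^{-1}.
\]
Hence, for $|s|\leq\pi\sigma$ and $|B|\geq4$,
\[
|\psi(s)|\leq\Big(1+\frac{s^2}{C|B|}\Big)^{-|B|/2}
\leq\Big(1+\frac{s^2}{4C}\Big)^{-2}.
\]
Let $p(j)=\mu(R=j)$. By Fourier inversion,
\begin{align*}
\sigma p(m)&=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\psi(s)\,ds,\\
\sigma^3\{2p(m)-p(m-1)-p(m+1)\}
&=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}
2\sigma^2\Big(1-\cos\frac s\sigma\Big)\psi(s)\,ds.
\end{align*}
Both integrands are dominated by $C/(1+s^2)$, so both expressions tend
to $1/\sqrt{2\pi}$. As $p(j)$ is proportional to $\varphi^jZ_B(j)$, we
conclude that
\[
\frac{c_B(m)}{c_B(m+1)}=\frac{p(m-1)p(m+1)}{p(m)^2}
\leq\Big(\frac{p(m-1)+p(m+1)}{2p(m)}\Big)^2=1-\frac{1+o(1)}{\sigma^2}.
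\]
Therefore $\liminf Q\geq\liminf m/\sigma^2>0$, a contradiction.
\end{proof}

\section{Processes with Increasing Rates}\label{sec:incr}

In this section the rates are subject only to $c_x(0)=0$ and to the
hypothesis of the proposition.

\begin{prop}\label{prop:incr}
Suppose that $c_x(k+1)-c_x(k)\geq\alpha>0$ for all $x\in\Lambda$ and
$k\geq0$. Then \eqref{fact} holds with $K=1/\alpha$.
\end{prop}

\begin{proof}
Write $\nu=\nu_{\Lambda,r}$ and fix $0<\kappa<\alpha$. By \eqref{best},
it suffices to show that
\[
J(f)=\mc E_{\Lambda,r}(f)-\kappa H(f|\nu)
\]
is nonnegative. The formula in \eqref{best} extends $J$ to a continuous
function of $f\geq0$, homogeneous of degree one. For $f(\eta)>0$ and
$\eta_x\geq1$, put
\[
T_x(\eta)=\log\frac{f(\eta)}{g(\eta-\delta_x)},
\qquad\text{where }g(\xi)=u[f_\xi].
\]
Differentiating \eqref{best} and using \eqref{shift}, we get
\begin{equation}\label{grad}
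\frac1{\nu(\eta)}\frac{\partial J}{\partial f(\eta)}
=\sum_xc_x(\eta_x)T_x(\eta)-\kappa\log\frac{f(\eta)}{\nu[f]}.
\end{equation}
Let $f$ minimize $J$ on the compact set $\{f\geq0,\ \nu[f]=1\}$. We will
show that $f\equiv1$, so that the minimum is zero.

\medskip
\noindent\textbf{Step 1: $f$ is positive.} Suppose not. Any two
configurations are joined by moves of single particles, so there are
$\eta$ and $x$ with $f(\eta)=0$, $\eta_x\geq1$ and $g(\eta-\delta_x)>0$.
Evaluate \eqref{grad} at $f^t=f+t\mb 1_{\{\eta\}}$ as $t\downarrow0$. We
have $T_x(\eta)=\log t+O(1)$ and $c_x(\eta_x)\geq\alpha$, while every
$T_y(\eta)$ is at most $\log|\Lambda|$. Thus \eqref{grad} is at most
$(\alpha-\kappa)\log t+O(1)$, and $(J(f^t)-J(f))/t\to-\infty$. This is
impossible, because minimality and homogeneity give
$J(f^t)\geq(1+t\nu(\eta))J(f)$.

\medskip
\noindent\textbf{Step 2: $f$ is constant.} By Step 1 and Lagrange
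multipliers, \eqref{grad} does not depend on $\eta$. Choose
$\xi\in\mc X_{\Lambda,r-1}$ and $y,z\in\Lambda$ to maximize
\[
L=\log\frac{f(\xi+\delta_y)}{f(\xi+\delta_z)}\geq0,
\]
and put $\eta=\xi+\delta_y$ and $\eta'=\xi+\delta_z$. Equating the
values of \eqref{grad} at $\eta$ and $\eta'$ gives
\begin{equation}\label{maxpr}
\begin{split}
\kappa L={}&\sum_xc_x(\xi_x)\{T_x(\eta)-T_x(\eta')\}\\
&+\{c_y(\xi_y+1)-c_y(\xi_y)\}\,T_y(\eta)
-\{c_z(\xi_z+1)-c_z(\xi_z)\}\,T_z(\eta').
\end{split}
\end{equation}
If $\xi_x\geq1$, the maximality of $L$ shows that
$f(\eta-\delta_x+\delta_w)\leq e^Lf(\eta'-\delta_x+\delta_w)$ for every
site $w$. Averaging over $w$, we get
$g(\eta-\delta_x)\leq e^Lg(\eta'-\delta_x)$, that is,
$T_x(\eta)\geq T_x(\eta')$. So the sum in \eqref{maxpr} is nonnegative.

Next, $f_\xi$ is largest at $y$ and smallest at $z$, and its average is
$g(\xi)$. Hence $T_y(\eta)\geq0\geq T_z(\eta')$, and these two numbers
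differ by $L$. The second line of \eqref{maxpr} is therefore at least
$\alpha L$. We obtain $\kappa L\geq\alpha L$, so $L=0$ and $f$ is
constant.
\end{proof}

\section{Independence of the Number of Particles}\label{sec:part}

We return to the assumptions (LG), (M) and (P). In this section $B$ is a
set of at most $n$ sites, $m\geq1$, and $f$ and $g$ are positive
functions on $\mc X_{B,m}$ and $\mc X_{B,m-1}$. Constants $C(n)$ may
depend on $n$ as well as on $a_0,a_1,a_2,k_0$, but not on $m$.

\begin{lem}\label{lem:small}
We have $H(f|\nu_{B,m})\leq C(n)\,\mc E_{B,m}(f,g)$.
\end{lem}

\begin{proof}
Fix a site and drop it from the notation. For $k\geq1$ let
$b(k)=c(k)/k\in[a_0,a_1]$, and define new rates by $\tilde c(0)=0$ and
\[
\tilde c(k)=k\,\{b(k)b(k+1)\cdots b(k+k_0-1)\}^{1/k_0}.
\]
Then $a_0k\leq\tilde c(k)\leq Ac(k)$, and after cancellation
\begin{equation}\label{equiv}
\frac{\tilde c(k)!}{c(k)!}
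=\prod_{j=1}^{k_0-1}\Big(\frac{b(k+1)\cdots b(k+j)}{b(1)\cdots b(j)}\Big)^{1/k_0}
\in[A^{-k_0},A^{k_0}].
\end{equation}
For $k\geq1$, the bound $(1+1/k)^{k_0}\geq1+k_0/k$ and (M) give
\[
\Big(\frac{\tilde c(k+1)}{\tilde c(k)}\Big)^{k_0}
=\Big(1+\frac1k\Big)^{k_0}\frac{b(k+k_0)}{b(k)}
\geq\frac{c(k+k_0)}{c(k)}\geq1+\frac{a_2}{a_1k}.
\]
It follows that
\[
\tilde c(k+1)-\tilde c(k)\geq a_0k\log\frac{\tilde c(k+1)}{\tilde c(k)}
\geq\frac{a_0}{k_0}\log\Big(1+\frac{a_2}{a_1}\Big).
\]
Since also $\tilde c(1)\geq a_0$, Proposition \ref{prop:incr} applies to
the rates $\tilde c_x$, with $\alpha=1/C$.

We finish with the perturbation argument of Holley and Stroock
\cite{hos}. Let $\tilde\nu$ and $\tilde{\mc E}$ be the measure and the
functional defined by the new rates. By \eqref{equiv}, the ratio
$\nu_{B,m}/\tilde\nu$ lies between $A^{-2k_0n}$ and $A^{2k_0n}$. Since
$\Phi\geq0$, \eqref{entmin} gives
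$H(f|\nu_{B,m})\leq A^{2k_0n}H(f|\tilde\nu)$, and likewise
$\tilde{\mc E}(f,g)\leq A^{2k_0n+1}\mc E_{B,m}(f,g)$.
\end{proof}

The next lemma says that $\mc E$ also controls the means of $f$ and $g$
over a block.

\begin{lem}\label{lem:block}
We have
$c_B(m)\,\Phi\big(\nu_{B,m}[f],\nu_{B,m-1}[g]\big)\leq C(n)\,\mc E_{B,m}(f,g)$.
\end{lem}

\begin{proof}
Write $\nu=\nu_{B,m}$ and $S(\eta)=\sum_{x\in B}c_x(\eta_x)$. Under
$\nu$ we have $a_0m\leq S\leq a_1m$ and $\nu[S]=|B|c_B(m)$. Put
\[
v=\nu[f],\qquad v'=\frac{\nu[Sf]}{\nu[S]},\qquad w=\nu_{B,m-1}[g].
\]
Under the probability $c_x(\eta_x)\nu(\eta)/\nu[S]$ on pairs $(x,\eta)$,
the mean of $f(\eta)$ is $v'$, and by \eqref{shift} the mean of
$g(\eta-\delta_x)$ is $w$. Jensen's inequality gives
\begin{equation}\label{jensen}
\nu[S]\,\Phi(v',w)\leq\mc E_{B,m}(f,g).
\end{equation}
It remains to replace $v'$ by $v$. Note that $v'/v\in[1/A,A]$ and
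$v'-v=\nu[f;S]/\nu[S]$.

\medskip
\noindent\textbf{Step 1: the covariance.} We use Herbst's argument. For
real $t$, apply Lemma \ref{lem:small} to the pair $e^{tS}$ and
$e^{tS-a_1|t|}$. By (LG), the number
$s=tS(\eta)-tS(\eta-\delta_x)+a_1|t|$ lies in $[0,2a_1|t|]$, and the
corresponding value of $\Phi$ is
$e^{tS(\eta)}(s-1+e^{-s})\leq e^{tS(\eta)}s^2/2$. Hence
\[
\frac d{dt}\Big(\frac1t\log\nu[e^{tS}]\Big)
=\frac{H(e^{tS}|\nu)}{t^2\,\nu[e^{tS}]}\leq C(n)\,m.
\]
Integrating from $0$ gives $\log\nu[e^{t(S-\nu[S])}]\leq C(n)mt^2$, for
$t$ of either sign. By \eqref{entineq},
$t\,\nu[f;S]\leq H(f|\nu)+C(n)\,v\,mt^2$. We optimize in $t$ and use
Lemma \ref{lem:small} once more:
\begin{equation}\label{cov}
\nu[f;S]^2\leq C(n)\,v\,m\,\mc E_{B,m}(f,g).
\end{equation}

\medskip
\noindent\textbf{Step 2: changing the first argument of $\Phi$.} For any
positive $v,v',w$ with $v'/v\in[1/A,A]$,
\begin{equation}\label{triangle}
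\Phi(v,w)\leq C\Big\{\Phi(v',w)+\frac{(v'-v)^2}v\Big\}.
\end{equation}
By homogeneity we may take $v=1$. Let $z$ range over $[1/A,A]$. If
$w\in[1/(2A),2A]$, then $\Phi(z,w)$ is comparable to $(z-w)^2$ by
Taylor's formula, and \eqref{triangle} follows from the triangle
inequality. For all other $w$, $\Phi(z,w)$ is comparable to
$w+|\log w|$, so $\Phi(1,w)\leq C\Phi(v',w)$. In both cases the
constants depend only on $A$.

\medskip
Now multiply \eqref{triangle} by $\nu[S]$, which is at least $c_B(m)$
and at least $a_0m$:
\[
c_B(m)\,\Phi(v,w)\leq C\Big\{\nu[S]\,\Phi(v',w)+\frac{\nu[f;S]^2}{a_0m\,v}\Big\}.
\]
The lemma follows from \eqref{jensen} and \eqref{cov}.
\end{proof}

\section{Independence of the Volume}\label{sec:vol}

\begin{proof}[Proof of Theorem \ref{thm:fact}]
Take $\ell$ from Proposition \ref{prop:blockrate}. If $|\Lambda|<\ell$,
the theorem is Lemma \ref{lem:small}. Otherwise, partition $\Lambda$ in
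any way into blocks $B_i$ with $\ell\leq|B_i|<2\ell$. For a vector
$\mb m=(m_i)$ of nonnegative integers, let
$\nu^{\mb m}=\bigotimes_i\nu_{B_i,m_i}$. When $\sum_im_i=r$, this is
$\nu_{\Lambda,r}$ conditioned to have $m_i$ particles in each $B_i$. The
law $\bar\nu$ of these numbers is proportional to
\[
\prod_iZ_{B_i}(m_i)=\prod_i\frac1{c_{B_i}(m_i)!}.
\]
Thus $\bar\nu$ is itself a canonical zero range measure, whose sites are
the blocks. By Proposition \ref{prop:blockrate}, the increments of its
rates $c_{B_i}$ are at least $a_0/(2\ell^2)$.

Put $\bar f(\mb m)=\nu^{\mb m}[f]$ when $\sum_im_i=r$, and
$\bar g(\mb m)=\nu^{\mb m}[g]$ when $\sum_im_i=r-1$. Define
\[
e_i(\mb m)=\sum_{x\in B_i}
\nu^{\mb m}\big[c_x(\eta_x)\,\Phi\big(f(\eta),g(\eta-\delta_x)\big)\big],
\]
so that $\sum_i\bar\nu[e_i]=\mc E_{\Lambda,r}(f,g)$. If $m_i\geq1$, then
$e_i(\mb m)$ is the average of $\mc E_{B_i,m_i}(f,g)$ over the
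configuration outside $B_i$. Blocks with $m_i=0$ contribute nothing
below.

Tensorization \eqref{tensor} and Lemma \ref{lem:small}, with $n=2\ell$,
give
\begin{equation}\label{inside}
H(f|\nu^{\mb m})\leq C\sum_ie_i(\mb m).
\end{equation}
Next, apply Lemma \ref{lem:block} in $B_i$ with the outside
configuration fixed, and then average over that configuration. It has
the same law under $\nu^{\mb m}$ and $\nu^{\mb m-\delta_i}$, so the
convexity of $\Phi$ yields
\[
c_{B_i}(m_i)\,\Phi\big(\bar f(\mb m),\bar g(\mb m-\delta_i)\big)\leq Ce_i(\mb m).
\]
Proposition \ref{prop:incr}, applied to $\bar\nu$ and the pair
$\bar f,\bar g$, now gives
\begin{equation}\label{between}
H(\bar f|\bar\nu)\leq C\sum_i\bar\nu[e_i].
\end{equation}
Finally, by the chain rule \eqref{chain}, together with \eqref{inside}
and \eqref{between},
\[
H(f|\nu_{\Lambda,r})=\bar\nu\big[H(f|\nu^{\mb m})\big]+H(\bar f|\bar\nu)
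\leq C\,\mc E_{\Lambda,r}(f,g).\qedhere
\]
\end{proof}

\end{document}
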